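# IETI-DP methods with fat edges for three-dimensional curl-curl problems on non-matching multi-patch domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze a Dual-Primal Isogeometric Tearing and Interconnecting (IETI-DP) solver for $\operatorname{curl}\alpha\operatorname{curl}u+\beta u=f$ in three dimensions, with patchwise constant coefficients. The patches carry curl-conforming splines of degree $p$ and are coupled by the symmetric interior penalty discontinuous Galerkin (SIPG) method. They may share arbitrary parts of their faces, as they do at the sliding interface of an electrical machine. The primal degrees of freedom are the basis functions that lie on, or are cut by, an edge of a patch ("fat edges"). For shape-regular patches with boundedly many neighbors, and for patchwise quasi-uniform grids that resolve the skin depth, we prove the condition number bound $C\gamma\,p^{3/2}(1+\log p+\log(H/h))^2$. Here, $\gamma=1$ unless $\alpha$ and $\beta$ jump in opposite directions across some interface. The constant is independent of the size and shape of the interfaces and is uniform in the magnetostatic limit $\beta\to0$. For splines of maximum smoothness, there are $O(p(p+H/h))$ primal unknowns per patch. An example shows that, for $p\ge2$, a preconditioner made of local solves and a coarse problem cannot in general be robust for $\beta\to0$ with a coarse space of smaller order.

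## 1 Introduction

Isogeometric Analysis (IgA), see [14], discretizes partial differential equations with the spline functions that describe the geometry. Realistic domains consist of many patches. In an electrical machine, the patches of the rotor slide along those of the stator, so neither the grids nor the patches themselves match. The symmetric interior penalty discontinuous Galerkin (SIPG) method [2] is a convenient way to couple them.

The resulting systems can be solved with the IETI-DP method [16], the isogeometric version of FETI-DP [11]. It has been adapted to discontinuous Galerkin (dG) discretizations by means of artificial interfaces, cf. [10, 12]. Schneckenleitner and Takacs [24] treated planar diffusion problems with T-junctions. They made all basis functions that are active at a junction primal (fat vertices) and, building on [23], proved the bound $Cp(1+\log p+\log(H/h))^2$. Their constant depends on the relative length of the shortest interface. The planar problem describes a cross section of the machine. Skewed rotors and end effects require the three-dimensional curl-curl equation, which is the subject of this paper.

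For this equation, the theory of substructuring methods concerns conforming edge elements. Hu and Zou [13] use a coarse space associated with the subdomain edges. Toselli [26] and Dohrmann and Widlund [9] need only two primal constraints per subdomain edge. Conforming isogeometric discretizations have been combined with IETI-DP and tree-cotree gauging in [17, 18], and auxiliary space preconditioners for dG methods on matching meshes are analyzed in [3]. Discretizations for non-matching interfaces are studied, e.g., in [4, 7, 20]. For scalar problems on non-matching three-dimensional decompositions, see [15]. We are not aware of a condition number bound for a substructuring method for the curl-curl equation on such decompositions.

The obstacle is the kernel of the curl operator. On matching grids, it consists of the gradients of a known space with a local basis, and the existing proofs rely on this. On non-matching grids, a patchwise gradient typically has a tangential jump. This jump can be arbitrarily small, and it changes with the rotation angle. Such fields are behind the spurious eigenvalues of dG methods on irregular meshes, cf. [5]. A solver that is robust for small $\beta$ has to handle all of them.

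We show that this can be done without identifying these fields. We replace the fat vertices of [24] by *fat edges* and prove that the scaled Dirichlet preconditioner yields a condition number of at most
$$
C\,\gamma\,p^{3/2}\Big(1+\log p+\max_{k=1,\dots,K}\log\frac{H_k}{h_k}\Big)^2 ,
$$
where $H_k$ are the patch sizes and $h_k$ the grid sizes. The constant $C$ depends on the shape regularity of the individual patches, on the number of neighbors of a patch, on the quasi-uniformity of each grid, and on a bound for $\beta_kh_k^2/(p^4\alpha_k)$. The factor $\gamma$ equals one unless the two coefficients jump in opposite directions across an interface. Nothing is assumed about the size or shape of the interfaces, or about the ratios of neighboring grid or patch sizes. So the bound does not deteriorate when interfaces shrink to slivers and disappear during a rotation. The proof never decomposes a discrete field across an interface. The Helmholtz decomposition and the cut-off are applied to a test field instead.

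Fat edges give a larger primal space than the one known from matching grids. Our second result shows that this cannot be avoided. For $p\ge2$ and a plane sliding interface, every preconditioner that consists of local solves and a coarse problem, and that is robust for $\beta\to0$, needs a coarse space whose dimension is at least of order $Kp(p+H/h)$. This is the order of the fat edge space for splines of maximum smoothness.

Both results concern the solver. The discretization error of SIPG on non-matching grids is a separate question; for edge elements, the estimate in [7] is one order lower than on matching grids.

The paper is organized as follows. Sections 2 and 3 contain the model problem and its discretization. In Section 4, we describe the solver and state the condition number bound. Section 5 gives the lower bound for the coarse space, and Section 6 draws conclusions. The condition number bound is proved in the Appendix.

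## 2 The model problem

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain whose closure is the union of the closures of $K$ disjoint open patches
$$
\Omega^{(k)}=G_k(\widehat\Omega),\qquad \widehat\Omega:=(0,1)^3,\qquad H_k:=\operatorname{diam}\Omega^{(k)} .
$$
Each geometry function $G_k$ is continuously differentiable on the closed cube and is the restriction of a bi-Lipschitz bijection of $\mathbb R^3$, which we denote by the same symbol. The *sides* of a patch are the images of the six open faces of the cube. Its *edges* are the images of the twelve closed edges. We assume that every side is contained either in $\Omega$ or in $\partial\Omega$.

For $k\neq\ell$, the *interface* $\Gamma^{(k,\ell)}=\Gamma^{(\ell,k)}$ is the set of points that lie on a side of $\Omega^{(k)}$ and on a side of $\Omega^{(\ell)}$. The neighbors of a patch are collected in $\mathcal N_\Gamma(k):=\{\ell\ne k:\Gamma^{(k,\ell)}\neq\emptyset\}$.

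At a point of $\Gamma^{(k,\ell)}$, both patches have Lebesgue density $1/2$. Any other patch, and also the complement of $\Omega$, has positive lower density at each point of its closure. So these sets stay away from the point, and the two patch boundaries coincide near it. It follows that
$$
\begin{gathered}
\Gamma^{(k,\ell)}\text{ is relatively open in }\partial\Omega^{(k)}\text{ and in }\partial\Omega^{(\ell)},\\
\overline{\Gamma^{(k,\ell)}}\setminus\Gamma^{(k,\ell)}\text{ is contained in the edges of these two patches.}
\end{gathered}\tag{1}
$$
Different interfaces are disjoint. Up to edges, they cover all sides that lie in $\Omega$.

We write $v_t:=(n\times v)\times n$ for the tangential trace of a field $v$. As usual, $H_0(\operatorname{curl},\Omega)$ consists of the square integrable fields with square integrable curl and $v_t=0$ on $\partial\Omega$. Given $f\in L_2(\Omega)^3$, we seek $u\in H_0(\operatorname{curl},\Omega)$ such that
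$$
\int_\Omega\big(\alpha\operatorname{curl}u\cdot\operatorname{curl}v+\beta\,u\cdot v\big)\,\mathrm dx=\int_\Omega f\cdot v\,\mathrm dx
\qquad\text{for all }v\in H_0(\operatorname{curl},\Omega).
$$
The coefficients take constant values $\alpha_k>0$ and $\beta_k>0$ on $\Omega^{(k)}$. In a machine model, $\alpha$ is the reluctivity. In conductors, $\beta$ is the conductivity divided by the time step. Elsewhere, it is a small regularization parameter. For $\beta_k=0$, see Remark 4.3.

## 3 The discretization using curl-conforming splines and SIPG

Let $p\geq1$. For each patch and each direction $i\in\{1,2,3\}$, let $\mathcal S_i=\mathcal S_i^{(k)}$ be the space of splines of degree $p$ on $(0,1)$ for a $p$-open knot vector whose inner knots have multiplicity at most $p$. Let $\mathcal S_i'$ be the space of their derivatives. Following [6], we define $\widehat V^{(k)}$ as the subspace of
$$
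(\mathcal S_1'\otimes\mathcal S_2\otimes\mathcal S_3)\times(\mathcal S_1\otimes\mathcal S_2'\otimes\mathcal S_3)\times(\mathcal S_1\otimes\mathcal S_2\otimes\mathcal S_3')
$$
with vanishing tangential trace on the faces that are mapped to $\partial\Omega$. The space on the physical patch is
$$
V^{(k)}:=\big\{v:\ \widehat v:=(\nabla G_k)^\top(v\circ G_k)\in\widehat V^{(k)}\big\}.
$$
We use the basis that consists of tensor-product B-splines in each component of $\widehat v$. The largest and the smallest length of a non-empty knot span of the patch are denoted by $\widehat h_k$ and $\widehat h_{\min,k}$. We set $h_k:=\widehat h_kH_k$ and $h_{k\ell}:=\min\{h_k,h_\ell\}$.

The SIPG problem is to find $u\in V:=V^{(1)}\times\dots\times V^{(K)}$ such that
$$
a_h(u,v):=\sum_{k=1}^K\big(a^{(k)}+m^{(k)}+r^{(k)}\big)(u,v)=\sum_{k=1}^K\int_{\Omega^{(k)}}f\cdot v^{(k)}\,\mathrm dx\tag{2}
$$
for all $v\in V$. With the outer normal $n_k$ and the jump $j_{k\ell}(v):=v^{(k)}_t-v^{(\ell)}_t$, the forms are
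$$
\begin{aligned}
a^{(k)}(u,v)&:=\int_{\Omega^{(k)}}\big(\alpha_k\operatorname{curl}u^{(k)}\cdot\operatorname{curl}v^{(k)}+\beta_k\,u^{(k)}\cdot v^{(k)}\big)\,\mathrm dx,\\
m^{(k)}(u,v)&:=-\sum_{\ell\in\mathcal N_\Gamma(k)}\frac{\alpha_k}2\int_{\Gamma^{(k,\ell)}}\Big(\operatorname{curl}u^{(k)}\cdot\big(n_k\times j_{k\ell}(v)\big)+\operatorname{curl}v^{(k)}\cdot\big(n_k\times j_{k\ell}(u)\big)\Big)\,\mathrm ds,\\
r^{(k)}(u,v)&:=\sum_{\ell\in\mathcal N_\Gamma(k)}\alpha_k\frac{\delta p^2}{h_{k\ell}}\int_{\Gamma^{(k,\ell)}}j_{k\ell}(u)\cdot j_{k\ell}(v)\,\mathrm ds .
\end{aligned}
$$
We always take $\delta\ge\delta^*$, where $\delta^*\geq1$ is the threshold from Lemma A.1. It depends only on the geometry functions and on the quasi-uniformity of the grids. Then $a_h$ is positive definite.

## 4 The dG IETI-DP solver

### 4.1 Local spaces and local problems

We use artificial interfaces as in [10, 12, 24]. Each patch receives a copy of the traces of its neighbors:
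$$
V_e^{(k)}:=V^{(k)}\times\prod_{\ell\in\mathcal N_\Gamma(k)}V^{(k,\ell)},\qquad
V^{(k,\ell)}:=\{v_t|_{\Gamma^{(k,\ell)}}:v\in V^{(\ell)}\}.
$$
The components of a function in $V_e^{(k)}$ are called $v^{(k)}$ and $v^{(k,\ell)}$. B-splines are locally linearly independent. So the non-zero traces on $\Gamma^{(k,\ell)}$ of the basis functions of $V^{(\ell)}$ form a basis of $V^{(k,\ell)}$. We refer to them as *copies* of those basis functions.

On $V_e^{(k)}$, we define $a^{(k)}$, $m^{(k)}$ and $r^{(k)}$ as above, now with
$$
j_{k\ell}(v):=v_t^{(k)}-v^{(k,\ell)} .
$$
The matrix of the local form $a_e^{(k)}:=a^{(k)}+m^{(k)}+r^{(k)}$ is denoted by $A^{(k)}$.

### 4.2 Primal degrees of freedom

We call a basis function of $V^{(k)}$

- *interior* (index $\mathrm I$) if its tangential trace vanishes on $\partial\Omega^{(k)}$;
- *dual* (index $\Delta$) if its tangential trace is non-zero on exactly one side and vanishes almost everywhere outside a single interface $\Gamma^{(k,\ell)}$;
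- *primal* (index $\Pi$) otherwise.

Copies inherit the type of their original. By (1), a primal basis function either belongs to an edge of its own patch, or the support of its trace is cut by an edge of a neighbor. The latter functions fill strips around these edges, the *fat edges*. The strips need not be aligned with the grid.

Under the assumptions of Theorem 4.1 below, the number of primal basis functions of $V^{(k)}$ is
$$
O\big(p^2H_k/h_k\big)\ \text{ in general},\qquad O\big(p\,(p+H_k/h_k)\big)\ \text{ for maximum smoothness}.\tag{3}
$$
To see this, let $r:=\widehat h_k$ in the first case and $r:=\min\{1,p\widehat h_k\}$ in the second. Within the closed cube, the pre-images of the relevant edges are covered by $O(1/r)$ balls of radius $r$. Each ball meets the supports of $O(p^2)$ traces.

Let $\widetilde V\subset\prod_kV_e^{(k)}$ be the subspace on which the coefficient of each primal basis function agrees with the coefficients of all its copies. Let $\widetilde A$ be the matrix of $\sum_ka_e^{(k)}$ on $\widetilde V$, and let $\widetilde{\underline f}$ be the load vector. The matrix $\widetilde A$ is positive definite.

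### 4.3 Jump matrices and scaling

A dual basis function has exactly one copy. The matrix $B$ has one row for each such pair, with the entry $+1$ for the original and $-1$ for the copy. Its kernel can be identified with $V$.

For neighboring patches, we define
$$
\gamma_{k\ell}:=\max\Big\{1,\frac{\alpha_k}{\alpha_\ell},\frac{\beta_k}{\beta_\ell}\Big\},\qquad
\theta_{k\ell}:=\frac{\gamma_{\ell k}}{\gamma_{k\ell}+\gamma_{\ell k}},\qquad
\gamma:=\max_{k}\max_{\ell\in\mathcal N_\Gamma(k)}\min\{\gamma_{k\ell},\gamma_{\ell k}\}.
$$
Since $\theta_{k\ell}^2\gamma_{k\ell}\le\min\{\gamma_{k\ell},\gamma_{\ell k}\}$, we have
$$
\theta_{k\ell}\ge0,\qquad\theta_{k\ell}+\theta_{\ell k}=1,\qquad\theta_{k\ell}^2\,\alpha_k\le\gamma\,\alpha_\ell,\qquad\theta_{k\ell}^2\,\beta_k\le\gamma\,\beta_\ell .\tag{4}
$$
For constant $\beta$, this is the usual coefficient scaling $\theta_{k\ell}=\alpha_\ell/(\alpha_k+\alpha_\ell)$.

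The scaled jump matrix $B_D$ consists of the dual columns of $B$, where each entry that belongs to $V_e^{(k)}$ and to the interface $\Gamma^{(k,\ell)}$ is multiplied by $\theta_{k\ell}$.

### 4.4 The IETI system and its solution

Problem (2) is equivalent to
$$
\begin{pmatrix}\widetilde A&B^\top\\B&0\end{pmatrix}
\begin{pmatrix}\underline u\\\underline\lambda\end{pmatrix}
=\begin{pmatrix}\widetilde{\underline f}\\0\end{pmatrix}.
$$
Eliminating $\underline u$ gives
$$
F\underline\lambda=B\widetilde A^{-1}\widetilde{\underline f},\qquad F:=B\widetilde A^{-1}B^\top .
$$
An application of $\widetilde A^{-1}$ consists of independent solves on the patches and one solve with the Schur complement for the primal unknowns. We use the conjugate gradient method with the scaled Dirichlet preconditioner
$$
M_{\mathrm{sD}}:=B_D\operatorname{diag}\big(S^{(1)},\dots,S^{(K)}\big)B_D^\top,\qquad
S^{(k)}:=A^{(k)}_{\Delta\Delta}-A^{(k)}_{\Delta\mathrm I}\big(A^{(k)}_{\mathrm{II}}\big)^{-1}A^{(k)}_{\mathrm I\Delta}.
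$$
All local and primal problems are solved exactly. No change of basis and no discrete gradient matrix is needed.

### 4.5 Condition number estimate

**Theorem 4.1.** *Let the solver be set up as above, with $\delta\geq\delta^*$. Assume that there are constants $C_1,\dots,C_4$ such that, for all $k$,*

- *(A1) $\ C_1^{-1}H_k|x-y|\le|G_k(x)-G_k(y)|\le C_1H_k|x-y|$ for all $x,y\in\mathbb R^3$,*
- *(A2) $\ |\mathcal N_\Gamma(k)|\le C_2$,*
- *(A3) $\ \widehat h_k\le C_3\,\widehat h_{\min,k}$,*
- *(A4) $\ \beta_kh_k^2\le C_4\,p^4\alpha_k$.*

*Then all eigenvalues of $M_{\mathrm{sD}}F$ lie in $[1,\,C\gamma p^{3/2}\Lambda^2]$. In particular,*
$$
\kappa(M_{\mathrm{sD}}F)\le C\,\gamma\,p^{3/2}\Lambda^2,\qquad\Lambda:=1+\log p+\max_{k=1,\dots,K}\log\frac{H_k}{h_k}.
$$
*The constant $C$ depends only on $C_1,\dots,C_4$.*

Assumptions (A1), (A3) and (A4) concern single patches and are invariant under rigid motions. So the position of a rotor enters the bound only through the number of neighbors and through $\gamma$. Assumption (A4) holds if $h_k$ is at most a fixed multiple of the skin depth $(\alpha_k/\beta_k)^{1/2}$.

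We have $\gamma=1$ whenever $(\alpha_k-\alpha_\ell)(\beta_k-\beta_\ell)\ge0$ for all neighbors. This covers regularized magnetostatics with arbitrary reluctivities. It also covers eddy current problems with air, non-magnetic conductors and non-conducting (laminated) iron, if the same small $\beta$ is used in air and iron.

**Remark 4.2.** Assumption (A4) can be dropped if $\alpha_k$ is replaced by $\widetilde\alpha_k:=\alpha_k+\beta_kh_k^2/p^4$ in $r^{(k)}$ and in $\gamma_{k\ell}$. By the inverse inequality (7) below, $a_e^{(k)}$ is then equivalent to the form $a^{(k)}+r^{(k)}$ with coefficients $\widetilde\alpha_k$ and $\beta_k$, and these satisfy (A4). The proof uses $a_e^{(k)}$ only through such an equivalence.

**Remark 4.3.** The proof shows that, for all vectors $\underline\mu$,
$$
\Phi(\underline\mu)\le\underline\mu^\top M_{\mathrm{sD}}\,\underline\mu\le C\gamma p^{3/2}\Lambda^2\,\Phi(\underline\mu),\qquad
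\Phi(\underline\mu):=\min_{B\underline u=\underline\mu}\underline u^\top\widetilde A\,\underline u ,\tag{5}
$$
and it works for any weights and any $\gamma\geq1$ that satisfy (4). This allows $\beta_k=0$ on some or all patches, with pseudo-inverses in place of inverses. Indeed, (4) is preserved if the same positive number is added to all $\beta_k$. Both forms in (5) are minimal energies, so they converge when this number decreases to zero.

Thus (5) remains true, and $\ker M_{\mathrm{sD}}=B\ker\widetilde A$. Hence $B^\top\underline\lambda$ lies in the range of $\widetilde A$ for every $\underline\lambda$ in the range of $M_{\mathrm{sD}}$. For these vectors, $\underline\lambda^\top F\underline\lambda=\sup_{\Phi(\underline\mu)=1}(\underline\lambda^\top\underline\mu)^2$. So the eigenvalue bounds of Theorem 4.1 hold on the range of $M_{\mathrm{sD}}$ for the ungauged problem as well.

## 5 The size of the coarse space

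We now show that the second count in (3) cannot be improved. Let $N\ge3$, $m\geq1$, and let $\tau\in(1/3,2/3)$ be irrational. We decompose
$$
\Omega=(0,N)\times(-1,1)\times(0,m)
$$
into boxes. The whole domain is cut at the sliding plane $y=0$ and at $z=1,\dots,m-1$. The half $y<0$ is cut at $x=1,\dots,N-1$. The half $y>0$ is cut at $x=\tau,1+\tau,\dots,N-1+\tau$. This gives $K=m(2N+1)$ patches.

Each patch is parameterized affinely. It carries splines of degree $p\geq2$ and maximum smoothness on a uniform grid with $n=H_k/h_k$ knot spans per direction. We take $\alpha=1$ and a constant $\beta\in(0,1]$. Theorem 4.1 applies with $\gamma=1$ and with absolute constants $C_1,\dots,C_4$. Let $A_\beta$ be the matrix of (2).

**Theorem 5.1.** *For this discretization, there is a constant $c>0$, independent of $\beta$, with the following property. Let $M=M_{\mathrm{loc}}+M_0$ be any symmetric positive definite matrix, which may depend on $\beta$. Assume that $M_{\mathrm{loc}}$ has no entries that couple patches at distance $N-2$ or more, and that*
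$$
\operatorname{rank}M_0<R:=(p-1)\big(m(n+p-1)-1\big).
$$
*Then $\kappa(MA_\beta)\ge c/\beta$.*

Note that
$$
R\ge\frac{K\,p\,(p+n)}{6(2N+1)} .
$$
Consider a two-level additive Schwarz or BDDC preconditioner whose local solves and scalings extend over a bounded number of adjacent patches. It has the form assumed in the theorem for some fixed $N$, and $\operatorname{rank}M_0$ is at most the dimension of its coarse space. So robustness for $\beta\to0$ requires a coarse space of order $Kp(p+H/h)$, however the space is chosen. This carries over to the largest eigenvalue of FETI-DP methods, since they share the eigenvalues of BDDC apart from $0$ and $1$, see [19]. The constant $c$ depends on the discretization, so the theorem makes no statement about $h\to0$ with $\beta$ fixed.

*Proof.* Let $\mathcal Z$ be the space of continuous functions on $[0,m]$ that vanish at both ends and lie in the univariate spline space on each layer. Let $\mathcal Y$ be spanned by the products $P(x)s(z)$, where $s\in\mathcal Z$ and $P$ is a polynomial of degree at most $p-1$ with mean zero on $(0,N)$. Then $\dim\mathcal Y=R$. Let $A_0$ be the matrix of (2) for $\beta=0$. We claim that
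$$
\{u_1|_{y=0}:\ \underline u\in\ker A_0\}=\mathcal Y .\tag{6}
$$

By Lemma A.1, a field in $\ker A_0$ is curl-free on the patches and has no tangential jumps. So it equals $\nabla q$, where $q\in H_0^1(\Omega)$ is continuous and is a tensor-product spline of degree $p$ on each patch. The function $q(\cdot,0,z)$ is piecewise polynomial with respect to the grids on both sides of the sliding plane. Within $(0,N)$, the breakpoints are rational on one side and irrational on the other. Hence $q(\cdot,0,z)$ is a single polynomial. It vanishes at $0$ and $N$, which shows $u_1|_{y=0}=\partial_xq|_{y=0}\in\mathcal Y$. Conversely, $P(x)s(z)$ is obtained from $q=(1-|y|)\,s(z)\int_0^xP$. This proves (6).

Let $L_1\underline u\in\mathbb R^R$ be the coordinates of the best $L_2$-approximation from $\mathcal Y$ to $u_1|_{y=0-}$ on $(0,1)\times(0,m)$. Define $L_2$ in the same way on $(N-1,N)\times(0,m)$. Both maps are well defined, because a function in $\mathcal Y$ is determined by its values on either strip. By (6), they agree on $\ker A_0$ and map it onto $\mathbb R^R$. Since all spaces have finite dimension, there are $c_1,c_2>0$, independent of $\beta$, such that:

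- $|(L_1-L_2)\underline u|^2\le c_1\,\underline u^\top A_0\underline u\le c_1\,\underline u^\top A_\beta\underline u$ for all $\underline u$;
- for every unit vector $\xi\in\mathbb R^R$, there is $\underline u\in\ker A_0$ with $L_1\underline u=\xi$ and $\underline u^\top A_\beta\underline u\le c_2\beta$.

We have $L_2M_{\mathrm{loc}}L_1^\top=0$, so $L_2ML_1^\top$ is singular. Take a unit vector $\xi$ in its kernel and set $g_i:=L_i^\top\xi$. Then $g_2^\top Mg_1=0$, and hence
$$
(g_1-g_2)^\top M(g_1-g_2)\ge g_1^\top Mg_1 .
$$
On the other hand, $g^\top A_\beta^{-1}g=\sup_{\underline u}(g^\top\underline u)^2/\underline u^\top A_\beta\underline u$. So the two properties above give
$$
(g_1-g_2)^\top A_\beta^{-1}(g_1-g_2)\le c_1,\qquad g_1^\top A_\beta^{-1}g_1\ge(c_2\beta)^{-1}.
$$
The values of the Rayleigh quotient $g^\top Mg/g^\top A_\beta^{-1}g$ at $g_1-g_2$ and at $g_1$ therefore differ by a factor of at least $(c_1c_2\beta)^{-1}$. ∎

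## 6 Conclusions

With fat edges as primal degrees of freedom, the IETI-DP method solves SIPG discretizations of three-dimensional curl-curl problems with a condition number that grows at most like $(1+\log(H/h))^2$. Under (A1)–(A4), the bound is uniform in the size and shape of the interfaces, in the penalty parameter and in the magnetostatic limit. For $p\ge2$ and maximum smoothness, the primal space has the smallest order that a two-level method with local solves can have if it is robust in this limit.

Two questions remain open. We do not know whether the factor $p^{3/2}$ is sharp; for planar diffusion problems, the factor in [24] is $p$. Moreover, the bound is not robust if both coefficients have large jumps in opposite directions, as between air and solid conducting iron.

## Appendix

In this appendix, we prove Theorem 4.1. We write $a\lesssim b$ if $a\le cb$ with a constant that depends only on $C_1,\dots,C_4$, and $a\eqsim b$ if $a\lesssim b\lesssim a$. The $L_2$-norm on a volume or surface $T$ is denoted by $\|\cdot\|_T$. We omit $T$ if it is the whole domain of the function.

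We use two standard inequalities, cf. [25]. If $q$ is a polynomial of degree at most $p$ on an interval $I$, then
$$
\|q\|_{L_\infty(I)}^2\le(p+1)^2|I|^{-1}\|q\|_I^2,\qquad\|q'\|_I\le2\sqrt3\,p^2|I|^{-1}\|q\|_I .\tag{7}
$$
By (A1), the pull-back $\widehat v=(\nabla G_k)^\top(v\circ G_k)$ can be applied on any patch, not only on $\Omega^{(k)}$. For a patch $T$ and a surface $\Gamma\subset\partial\Omega^{(k)}$, with pre-images $\widehat T$ and $\widehat\Gamma$ under $G_k$, it satisfies
$$
\|v\|_T^2\eqsim H_k\|\widehat v\|^2_{\widehat T},\qquad
\|\operatorname{curl}v\|_T^2\eqsim H_k^{-1}\|\operatorname{curl}\widehat v\|^2_{\widehat T},\qquad
\|v_t\|_\Gamma^2\eqsim\|\widehat v_t\|^2_{\widehat\Gamma}.\tag{8}
$$

We first compare the local form with the local dG energy $d^{(k)}(v):=a^{(k)}(v,v)+r^{(k)}(v,v)$.

**Lemma A.1.** *There is $\delta^*\ge1$, depending only on $C_1$ and $C_3$, such that*
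$$
\tfrac12d^{(k)}(v)\le a_e^{(k)}(v,v)\le\tfrac32d^{(k)}(v)
$$
*holds for all $\delta\ge\delta^*$, all $\beta_k\ge0$ and all $v\in V_e^{(k)}$.*

*Proof.* We apply the first inequality in (7) to $\operatorname{curl}\widehat v^{(k)}$ in normal direction and transform to the patch. This gives
$$
\|\operatorname{curl}v^{(k)}\|^2_{\partial\Omega^{(k)}}\lesssim p^2h_k^{-1}\|\operatorname{curl}v^{(k)}\|^2_{\Omega^{(k)}} .
$$
The interfaces are disjoint and $h_{k\ell}\le h_k$. So the Cauchy–Schwarz inequality yields $|m^{(k)}(v,v)|\le c\,\delta^{-1/2}d^{(k)}(v)$, where $c$ depends only on $C_1$ and $C_3$. ∎

### A.1 Extensions from one side

We fix a patch $\Omega^{(k)}$ and one of its sides in $\Omega$. We work on the parameter domain, with coordinates $(x,y,z)$ such that this side is $\Sigma=(0,1)^2\times\{0\}$. We set
$$
h:=\widehat h_k,\qquad\sigma:=H_k(\beta_k/\alpha_k)^{1/2},\qquad
\|v\|_{\sigma,T}^2:=\|\operatorname{curl}v\|_T^2+\sigma^2\|v\|_T^2 .
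$$
Assumption (A4) states that $\sigma h\lesssim p^2$. With $\mathcal S_{i,0}:=\mathcal S_i\cap H_0^1(0,1)$, let
$$
\mathcal W:=(\mathcal S_1'\otimes\mathcal S_{2,0})\times(\mathcal S_{1,0}\otimes\mathcal S_2').
$$
This space contains the traces of all dual basis functions that belong to $\Sigma$. For $e\in\mathcal W$, we write $\operatorname{rot}e:=\partial_xe_2-\partial_ye_1$.

An *extension* of $e$ is a field $v\in H(\operatorname{curl},\widehat\Omega)$ whose tangential trace is $e$ on $\Sigma$ and zero on the other five faces. By Green's formula, every extension satisfies
$$
\int_{\widehat\Omega}\big(\operatorname{curl}v\cdot(\psi+\nabla\rho)-v\cdot\operatorname{curl}\psi\big)
=\int_\Sigma\big(e_2\psi_1-e_1\psi_2-\rho\operatorname{rot}e\big)\tag{9}
$$
for all $\psi\in H^1(\widehat\Omega)^3$ and $\rho\in H^1(\widehat\Omega)$. We define $\|e\|_*$ as the minimum of $\|v\|_{\sigma,\widehat\Omega}$ over all extensions of $e$. This norm satisfies an inverse inequality.

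**Lemma A.2.** *For all $e\in\mathcal W$, we have*
$$
\|\operatorname{rot}e\|_\Sigma^2+\sigma^2\|e\|_\Sigma^2\lesssim p^2h^{-1}\|e\|_*^2 .
$$

*Proof.* Let $t:=c\,h/p^2$ with a small constant $c$. Define $b:=\min\{1,\operatorname{dist}(\cdot,\mathcal G)/t\}$ on $\Sigma$, where $\mathcal G$ is the union of all grid lines, including $\partial\Sigma$. By (7) and (A3), we can fix $c$ such that $\int_\Sigma bq^2\ge\frac12\|q\|_\Sigma^2$ for every $q$ that is a polynomial of degree at most $p$ in each variable on each cell.

For such $q$, the function $\mathcal Lq:=b\,q\,\max\{1-z/t,0\}$ belongs to $H^1(\widehat\Omega)$. By (7),
$$
\|\mathcal Lq\|^2\le t\|q\|_\Sigma^2,\qquad\|\nabla\mathcal Lq\|^2\lesssim t^{-1}\|q\|_\Sigma^2 .
$$
Let $v$ be the minimal extension of $e$. We use (9) first with $\psi=0$ and $\rho=\mathcal L\operatorname{rot}e$, and then with $\psi=(\mathcal Le_2,-\mathcal Le_1,0)$ and $\rho=0$. This gives
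$$
\|\operatorname{rot}e\|_\Sigma^2\lesssim t^{-1}\|\operatorname{curl}v\|^2,\qquad
\|e\|_\Sigma^2\lesssim t\|\operatorname{curl}v\|^2+t^{-1}\|v\|^2 .
$$
Since $\sigma t\lesssim1$, the claim follows. ∎

Next, we construct a spline extension. We separate variables with univariate discrete eigenfunctions, as in the fast diagonalization method [22]. A biorthogonal system then allows us to compare with the minimal extension.

**Lemma A.3.** *Every $e\in\mathcal W$ has an extension $w\in\widehat V^{(k)}$ with $\|w\|_{\sigma,\widehat\Omega}^2\lesssim p^{3/2}\|e\|_*^2$.*

*Proof. Step 1: univariate bases.* Let $(s_i)_{i\geq1}$ be an $L_2$-orthonormal basis of $\mathcal S_{1,0}$ with $(s_i',s_l')=\lambda_i^2\delta_{il}$, where $\lambda_i\ge\pi$. Set $c_i:=s_i'/\lambda_i$. Let $c_i^*$ be the function with mean zero and $(c_i^*)'=-\lambda_is_i$. We add $c_0:=c_0^*:=1$, $s_0:=0$ and $\lambda_0:=0$.

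Then $(c_i)_{i\ge0}$ is an orthonormal basis of $\mathcal S_1'$, and integration by parts shows $(c_i^*,c_l)=\delta_{il}$. So the $L_2$-projection $Q$ onto $\mathcal S_1'$ maps $c_i^*$ to $c_i$. By [21, Theorem 1.1], the estimate $\|g-Qg\|\le(h/\pi)\|g'\|$ holds for all $g\in H^1(0,1)$, for every degree and every knot vector.

Let $\bar\omega:=\sqrt p/h$. For $g=\sum_{\lambda_i\le\bar\omega}\xi_ic_i^*$, we obtain
$$
\|g\|^2=\|Qg\|^2+\|g-Qg\|^2\le(1+h^2\bar\omega^2)|\xi|^2\le2p\,|\xi|^2 .
$$
By duality, this is the Bessel-type inequality
$$
\sum_{\lambda_i\le\bar\omega}(g,c_i^*)^2\le2p\,\|g\|^2\qquad\text{for all }g\in L_2(0,1).\tag{10}
$$
We make the same construction in the variable $y$, with index $j$ and frequencies $\mu_j$. In products such as $c_is_j$, the first factor depends on $x$ and the second on $y$.

*Step 2: profiles in normal direction.* For each $\eta\in[1,p/h]$, there is $\zeta\in\mathcal S_3$ with
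$$
\zeta(0)=1,\qquad\zeta(1)=0,\qquad\|\zeta\|^2\lesssim\eta^{-1},\qquad\|\zeta'\|^2\lesssim\eta .\tag{11}
$$
If $\eta\le p$, take $\zeta=(1-z)^{\lceil\eta\rceil}$. Otherwise, $h\le p/\eta<1$, so there is a breakpoint $t\in[p/\eta,2p/\eta]$. Then take $\zeta=\max\{1-z/t,0\}^p$.

*Step 3: the extension.* We expand
$$
e_1=\sum x_{ij}\,c_is_j,\qquad e_2=\sum y_{ij}\,s_ic_j,
$$
where the sums run over $(i,j)\ne(0,0)$ and $x_{i0}=y_{0j}=0$. Omitting the indices $ij$ on the left, we define
$$
\nu:=(\lambda_i^2+\mu_j^2)^{1/2},\qquad\omega:=(\nu^2+\sigma^2)^{1/2},
$$
$$
P_0:=\frac{\lambda_iy_{ij}-\mu_jx_{ij}}\nu,\qquad R_0:=\frac{\lambda_ix_{ij}+\mu_jy_{ij}}\nu,\qquad
E:=P_0^2+\frac{\sigma^2}{\omega^2}R_0^2 .
$$
For each pair $(i,j)$, let $\zeta$ be the profile (11) for $\eta=\min\{\omega,\bar\omega\}$. The field
$$
w:=\sum\Big(x_{ij}\,c_is_j\,\zeta,\ \ y_{ij}\,s_ic_j\,\zeta,\ \ \frac{\nu R_0}{\omega^2}\,s_is_j\,\zeta'\Big)
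$$
belongs to $\widehat V^{(k)}$ and is an extension of $e$. Orthonormality gives
$$
\begin{aligned}
\|w\|^2&=\sum\Big((P_0^2+R_0^2)\|\zeta\|^2+\frac{\nu^2}{\omega^4}R_0^2\|\zeta'\|^2\Big),\\
\|\operatorname{curl}w\|^2&=\sum\Big(\nu^2P_0^2\|\zeta\|^2+\Big(P_0^2+\frac{\sigma^4}{\omega^4}R_0^2\Big)\|\zeta'\|^2\Big).
\end{aligned}
$$
Together with (11), this shows
$$
\|w\|_{\sigma,\widehat\Omega}^2=\sum E\,\big(\|\zeta'\|^2+\omega^2\|\zeta\|^2\big)
\lesssim\sum_{\omega\le\bar\omega}\omega E+\bar\omega^{-1}\sum_{\omega>\bar\omega}\omega^2E .\tag{12}
$$
We have $\sum\omega^2E=\|\operatorname{rot}e\|_\Sigma^2+\sigma^2\|e\|_\Sigma^2$. By Lemma A.2, the last term in (12) is therefore bounded by a multiple of $p^{3/2}\|e\|_*^2$.

*Step 4: the low frequencies.* Let $v$ be the minimal extension of $e$, and let $g:=\operatorname{curl}v$. We write $[\,\cdot\,]$ for the integral over $(x,y)\in(0,1)^2$, which is a function of $z$. Define
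$$
X:=[v_1c_i^*s_j],\qquad Y:=[v_2s_ic_j^*],\qquad U:=[v_3s_is_j].
$$
We use (9) with $\rho=0$ and with $\psi$ equal to $(0,c_i^*s_j\phi,0)$, $(s_ic_j^*\phi,0,0)$ and $(0,0,c_i^*c_j^*\phi)$, for arbitrary smooth $\phi(z)$. This shows $X,Y\in H^1(0,1)$ and
$$
X'-\lambda_iU=[g_2c_i^*s_j],\qquad Y'-\mu_jU=-[g_1s_ic_j^*],\qquad\lambda_iY-\mu_jX=[g_3c_i^*c_j^*].
$$
It also shows $X(1)=Y(1)=0$ and, by biorthogonality, $X(0)=x_{ij}$ and $Y(0)=y_{ij}$.

Let $P:=(\lambda_iY-\mu_jX)/\nu$ and $R:=(\lambda_iX+\mu_jY)/\nu$, so that $P(0)=P_0$ and $R(0)=R_0$. The rotation that maps $(X,Y)$ to $(R,P)$ maps $(X'-\lambda_iU,\,Y'-\mu_jU)$ to $(R'-\nu U,\,P')$.

If $\omega\le\bar\omega$, then $\lambda_i,\mu_j\le\bar\omega$. So we may apply (10) for each starred factor, and Bessel's inequality for each unstarred one. With all sums restricted to $\omega\le\bar\omega$, we obtain
$$
\begin{aligned}
\sum\nu^2\|P\|^2&\le4p^2\|g\|^2,\\
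\sum\big(\|P'\|^2+\|R'-\nu U\|^2\big)&\le2p\,\|g\|^2,\\
\sum\big(\|P\|^2+\|R\|^2+\|U\|^2\big)&\le2p\,\|v\|^2 .
\end{aligned}
$$
Since $P(1)=R(1)=0$, we have $P_0^2\le2\|P\|\|P'\|$ and $R_0^2\le2\|R\|\|R'\|$. Using $\sigma,\nu\le\omega$, we get
$$
\omega E\le2\,\omega\|P\|\,\|P'\|+2\,\sigma\|R\|\,\big(\|R'-\nu U\|+\sigma\|U\|\big).
$$
The Cauchy–Schwarz inequality and $\|g\|^2+\sigma^2\|v\|^2=\|e\|_*^2$ now give
$$
\sum_{\omega\le\bar\omega}\omega E\lesssim\big(p\cdot p^{1/2}+p\big)\|e\|_*^2 .
$$
In view of (12), this finishes the proof. ∎

### A.2 Estimates on one interface

We keep the notation of Subsection A.1 and fix a neighbor $\Omega^{(\ell)}$. We define
$$
\widehat\Omega':=G_k^{-1}(\Omega^{(\ell)}),\qquad\Gamma:=\Sigma\cap G_k^{-1}(\Gamma^{(k,\ell)}),\qquad Z:=(\partial\widehat\Omega\cup\partial\widehat\Omega')\setminus\Gamma,
$$
and assume $\Gamma\ne\emptyset$. Let $\mathcal E$ be the pre-image under $G_k$ of the 24 edges of the two patches. We write $\mathrm d_T$ for the distance to a set $T$.

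Only two geometric facts are needed, and neither involves the size or shape of $\Gamma$. First, by (A1), each curve in $\mathcal E$ is a bi-Lipschitz image of a segment, with constants that depend only on $C_1$. Hence, for $0<r\le r'$,
$$
\text{the part of $\mathcal E$ in a ball of radius $r'$ is covered by $\lesssim r'/r$ balls of radius $r$.}\tag{13}
$$
Second, we have
$$
\mathrm d_{\mathcal E}\lesssim\mathrm d_\Gamma+\mathrm d_Z\qquad\text{in }\mathbb R^3.\tag{14}
$$
To see this, let $\mathbf y\in\Gamma$ and $\mathbf y'\in Z$. Both points lie on $\partial\widehat\Omega$, or both lie on $\partial\widehat\Omega'$. This surface is a bi-Lipschitz image of the surface of a cube. So it contains a path from $\mathbf y$ to $\mathbf y'$ of length $\lesssim|\mathbf y-\mathbf y'|$. By (1), the path leaves $\Gamma$ at a point of $\mathcal E$. Thus $\mathrm d_{\mathcal E}(\mathbf x)\lesssim|\mathbf x-\mathbf y|+|\mathbf x-\mathbf y'|$ for every $\mathbf x$, which gives (14).

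The next lemma is a variant of the classical face lemma, cf. [27, Section 4.6], for functions that are not discrete. Cut-off functions built from distances have been used for irregular subdomains, e.g., in [8].

**Lemma A.4.** *Let $J\ge1$ be an integer and $\varepsilon:=2^{-J}$. There is a linear operator $T$ on $H^1(\mathbb R^3)$ such that $T\rho$ is Lipschitz continuous, vanishes on $Z$, and satisfies*
$$
\|T\rho\|\le\|\rho\|,\qquad\|\nabla T\rho\|\lesssim J\,\|\rho\|_{H^1},\tag{15}
$$
$$
\|T\rho\|_\Gamma^2\lesssim\varepsilon^{-1}\|\rho\|^2,\qquad\|\nabla_\Gamma T\rho\|_\Gamma^2\lesssim\varepsilon^{-1}J\,\|\rho\|_{H^1}^2,\tag{16}
$$
$$
\|\rho-T\rho\|_\Gamma^2\lesssim\varepsilon J\,\|\rho\|_{H^1}^2 .\tag{17}
$$
*Here, $\nabla_\Gamma$ is the surface gradient.*

*Proof.* Let $\rho_i$ be obtained by restricting the Fourier transform of $\rho$ to $|\xi|\le2^i$. We define
$$
T\rho:=\chi\,\rho_J,\qquad\chi:=\frac{\mathrm d_Z}{\max\{\mathrm d_Z+\mathrm d_\Gamma,\ \varepsilon\}} .
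$$
The function $\chi$ is Lipschitz continuous, takes values in $[0,1]$ and vanishes on $Z$. By (14), it satisfies $|\nabla\chi|\lesssim(\mathrm d_{\mathcal E}+\varepsilon)^{-1}$. On $\Gamma$, we have $\chi=\min\{1,\mathrm d_Z/\varepsilon\}$. So $\chi=1$ on $\Gamma$ outside the strip $\Gamma_\varepsilon:=\Gamma\cap\{\mathrm d_Z<\varepsilon\}$, and $\mathrm d_{\mathcal E}\lesssim\varepsilon$ on this strip.

*Step 1: a sampling inequality.* Let the Fourier transform of $g\in L_2(\mathbb R^3)$ be supported in $|\xi|\le2^i$, and let $\mathfrak m$ be a measure. Then
$$
\int g^2\,\mathrm d\mathfrak m\lesssim2^{3i}\,\|g\|^2\,\sup_{\mathbf x}\mathfrak m\big(\operatorname{Ball}(\mathbf x,2^{-i})\big).\tag{18}
$$
Indeed, $g=\phi_i*g$, where $\phi_i=2^{3i}\phi(2^i\cdot)$ for a fixed Schwartz function $\phi$. Hence $g^2\lesssim|\phi_i|*g^2$. We integrate this inequality, and we bound the integral of each translate of $|\phi_i|$ by covering $\mathbb R^3$ with a lattice of balls of radius $2^{-i}$.

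For the surface measure on $\Sigma$, we obtain
$$
\begin{gathered}
\|\rho_J\|_\Sigma^2\lesssim\varepsilon^{-1}\|\rho\|^2,\qquad\|\nabla\rho_J\|_\Sigma^2\lesssim\varepsilon^{-1}\|\nabla\rho\|^2,\\
\|\rho-\rho_J\|_\Sigma\lesssim\sum_{i>J}2^{i/2}\|\rho_i-\rho_{i-1}\|\lesssim\varepsilon^{1/2}\|\nabla\rho\|.
\end{gathered}\tag{19}
$$

*Step 2: estimates near the edges.* Let $0\le i\le J$. Suppose that $\mathfrak m(\operatorname{Ball}(\mathbf x,r))\lesssim r$ for all $\mathbf x$ and all $r\ge2^{-i}$. We write $\rho_i=\rho_0+\sum_{l=1}^i(\rho_l-\rho_{l-1})$. By (18), the $L_2(\mathfrak m)$-norm of each term is bounded by a multiple of its $H^1$-norm. The terms are orthogonal in $H^1$, so the Cauchy–Schwarz inequality gives
$$
\int\rho_i^2\,\mathrm d\mathfrak m\lesssim J\,\|\rho\|_{H^1}^2 .
$$
By (13), this applies to $4^i$ times the volume measure on $\{\mathrm d_{\mathcal E}<2^{-i}\}$. For $i=J$, it also applies to $\varepsilon^{-1}$ times the surface measure on $\Gamma_\varepsilon$. Since $\|\rho_J-\rho_i\|\le2^{-i}\|\nabla\rho\|$, we arrive at
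$$
4^i\,\|\rho_J\|^2_{\{\mathrm d_{\mathcal E}<2^{-i}\}}\lesssim J\,\|\rho\|_{H^1}^2,\qquad
\|\rho_J\|_{\Gamma_\varepsilon}^2\lesssim\varepsilon J\,\|\rho\|_{H^1}^2 .\tag{20}
$$

*Step 3: conclusion.* We have $|\nabla\chi|^2\lesssim1+\sum_{i=0}^J4^i\,\mathbf 1_{\{\mathrm d_{\mathcal E}<2^{-i}\}}$. So the first estimate in (20) yields $\|\rho_J\nabla\chi\|^2\lesssim J^2\|\rho\|_{H^1}^2$, and (15) follows. Almost everywhere on $\Gamma$, we have
$$
|\nabla_\Gamma T\rho|\le|\nabla\rho_J|+\varepsilon^{-1}\mathbf 1_{\Gamma_\varepsilon}|\rho_J|,\qquad
|\rho-T\rho|\le|\rho-\rho_J|+\mathbf 1_{\Gamma_\varepsilon}|\rho_J| .
$$
Thus (19) and the second estimate in (20) give (16) and (17). ∎

The following lemma is the central estimate. Its proof is a duality argument. For the normal traces of Raviart–Thomas fields on matching grids, an argument of this type is used in [28].

**Lemma A.5.** *Let $u$ on $\widehat\Omega$ and $u'$ on $\widehat\Omega'$ be the pull-backs under $G_k$ of functions in $V^{(k)}$ and $V^{(\ell)}$. Let $e\in\mathcal W$ vanish almost everywhere outside $\Gamma$, and assume that*
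$$
e=u_t-u'_t+j\qquad\text{on }\Gamma
$$
*for a square integrable tangential field $j$. Then*
$$
\|e\|_*^2\lesssim\Lambda^2\Big(\|u\|_{\sigma,\widehat\Omega}^2+\|u'\|_{\sigma,\widehat\Omega'}^2+\frac{p^2}h\|j\|_\Gamma^2\Big).
$$

*Proof. Step 1: the test field.* The minimal extension $v$ of $e$ satisfies $\operatorname{curl}\operatorname{curl}v+\sigma^2v=0$. So $g:=\operatorname{curl}v$ belongs to $H(\operatorname{curl},\widehat\Omega)$, and
$$
\|g\|\le\|e\|_*,\qquad\|\operatorname{curl}g\|\le\sigma\|e\|_*,\qquad
\int_{\widehat\Omega}(\operatorname{curl}v\cdot g-v\cdot\operatorname{curl}g)=\|e\|_*^2 .
$$
Let $g=\psi+\nabla\rho$ be the $L_2$-orthogonal Helmholtz decomposition, where $\operatorname{div}\psi=0$, $\psi\cdot n=0$ on $\partial\widehat\Omega$, and $\rho$ has mean zero. Since the cube is convex, $\psi\in H^1(\widehat\Omega)^3$ and $\|\psi\|_{H^1}\lesssim\|\operatorname{curl}g\|$, see [1, Theorem 2.17 and Corollary 3.16].

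We extend $\psi$ and $\rho$ to $\mathbb R^3$ by even reflections and a fixed smooth cut-off. This extension is bounded in $L_2$ and in $H^1$. So, with norms on $\mathbb R^3$,
$$
\|\psi\|+\|\rho\|_{H^1}+\sigma^{-1}\|\psi\|_{H^1}\lesssim\|e\|_* .\tag{21}
$$
By (9), we also have
$$
\|e\|_*^2=\int_\Sigma\big(e_2\psi_1-e_1\psi_2-\rho\operatorname{rot}e\big).\tag{22}
$$

*Step 2: cutting off the test field.* Let $\widetilde g:=T\psi+\nabla T\rho$, where $T$ acts on each component, and let $n=(0,0,-1)$. Integration by parts on $\Sigma$ shows that $\int_\Sigma(n\times e)\cdot\widetilde g_t$ equals the right-hand side of (22) with $T\psi$ and $T\rho$ in place of $\psi$ and $\rho$.

Both $e$ and $\operatorname{rot}e$ vanish almost everywhere outside $\Gamma$. Therefore (17), (21) and Lemma A.2 give
$$
\Big|\,\|e\|_*^2-\int_\Gamma(n\times e)\cdot\widetilde g_t\Big|
\lesssim(\varepsilon J)^{1/2}\big(\sigma\|e\|_\Sigma+\|\operatorname{rot}e\|_\Sigma\big)\|e\|_*
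\lesssim\Big(\frac{\varepsilon Jp^2}h\Big)^{1/2}\|e\|_*^2 .
$$
Let $J$ be the smallest integer with $2^{-J}\le c\,h/(p^2\Lambda)$, where $0<c\le1/2$. Then $J\lesssim(1+|\log c|)\Lambda$, and hence $\varepsilon Jp^2/h\lesssim c\,(1+|\log c|)$. So we can fix $c$, depending only on $C_1,\dots,C_4$, such that
$$
\|e\|_*^2\le2\int_\Gamma(n\times e)\cdot\widetilde g_t .\tag{23}
$$
For this choice, $J\lesssim\Lambda$ and $J/\varepsilon\lesssim\Lambda^2p^2/h$. Thus (15), (16) and (21) yield
$$
\|\widetilde g\|+\sigma^{-1}\|\operatorname{curl}\widetilde g\|\lesssim\Lambda\|e\|_*,\qquad
\|\widetilde g_t\|_\Gamma\lesssim\Lambda\,p\,h^{-1/2}\|e\|_* .\tag{24}
$$

*Step 3: Green's formula on both patches.* The Lipschitz functions $T\psi$ and $T\rho$ vanish on $Z$, so $\widetilde g_t=0$ almost everywhere on $Z$. Hence
$$
\begin{aligned}
\int_\Gamma(n\times u_t)\cdot\widetilde g_t&=\int_{\widehat\Omega}\big(\operatorname{curl}u\cdot\widetilde g-u\cdot\operatorname{curl}\widetilde g\big),\\
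-\int_\Gamma(n\times u'_t)\cdot\widetilde g_t&=\int_{\widehat\Omega'}\big(\operatorname{curl}u'\cdot\widetilde g-u'\cdot\operatorname{curl}\widetilde g\big).
\end{aligned}
$$
These identities are invariant under bi-Lipschitz pull-backs, so each can be checked cell by cell on the parameter domain of the respective patch. There, the discrete field is a tangentially continuous piecewise polynomial, and $\widetilde g$ is a sum of terms $\phi_1\nabla\phi_2$ with Lipschitz functions $\phi_1$ and $\phi_2$.

We insert $e=u_t-u_t'+j$ into (23) and use the two identities and (24). This gives
$$
\|e\|_*^2\lesssim\Lambda\Big(\|u\|_{\sigma,\widehat\Omega}+\|u'\|_{\sigma,\widehat\Omega'}+p\,h^{-1/2}\|j\|_\Gamma\Big)\|e\|_*,
$$
which proves the lemma. ∎

### A.3 Proof of Theorem 4.1

We follow the algebraic framework of [19]. The matrix $B$ has full row rank, so the form $\Phi$ in (5) satisfies $\Phi(\underline\mu)=\underline\mu^\top F^{-1}\underline\mu$. It therefore suffices to prove (5).

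By the definition of the Schur complements,
$$
\underline\mu^\top M_{\mathrm{sD}}\,\underline\mu=\min_w\sum_{k=1}^Ka_e^{(k)}(w,w),\tag{25}
$$
where $w\in\widetilde V$ has vanishing primal coefficients, the dual coefficients $B_D^\top\underline\mu$, and arbitrary interior coefficients. Since $\theta_{k\ell}+\theta_{\ell k}=1$, each such $w$ satisfies $B\underline w=\underline\mu$. This proves the lower bound in (5).

For the upper bound, let $u\in\widetilde V$ with $B\underline u=\underline\mu$. We define
$$
e_{k\ell}:=u_t^{(k)}-u^{(\ell,k)}\quad\text{on }\Gamma^{(k,\ell)},
$$
and extend it by zero to $\partial\Omega^{(k)}$. The primal coefficients cancel in this difference. So $e_{k\ell}$ is the trace of a combination of those dual basis functions of $V^{(k)}$ that belong to $\Gamma^{(k,\ell)}$. As in the planar case [24], the functions $w$ admitted in (25) are characterized by
$$
w_t^{(k)}=\theta_{k\ell}\,e_{k\ell},\qquad w^{(k,\ell)}=-\theta_{k\ell}\,e_{\ell k}\qquad\text{on each }\Gamma^{(k,\ell)}.\tag{26}
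$$
On $\Gamma^{(k,\ell)}$, the definitions then give the two identities
$$
j_{k\ell}(w)=\theta_{k\ell}\big(j_{k\ell}(u)+j_{\ell k}(u)\big),\qquad
e_{k\ell}=u_t^{(k)}-u_t^{(\ell)}+j_{\ell k}(u).\tag{27}
$$

The first identity and (4) bound the penalty term of every such $w$, for every $\delta$:
$$
r^{(k)}(w,w)\le2\gamma\sum_{\ell\in\mathcal N_\Gamma(k)}\big(d^{(k)}(u)+d^{(\ell)}(u)\big).\tag{28}
$$

It remains to choose the interior coefficients. We split $e_{k\ell}$ into its restrictions to the sides of $\Omega^{(k)}$, of which there are six. By the second identity in (27), the pull-back of each non-zero restriction satisfies the assumptions of Lemma A.5. We extend these restrictions with Lemma A.3, add them, and transform back with (8). This gives a function $w_{k\ell}\in V^{(k)}$ whose tangential trace on $\partial\Omega^{(k)}$ is $e_{k\ell}$ and for which
$$
\begin{aligned}
a^{(k)}(w_{k\ell},w_{k\ell})\lesssim p^{3/2}\Lambda^2\Big(a^{(k)}(u,u)&+\alpha_k\|\operatorname{curl}u^{(\ell)}\|^2_{\Omega^{(\ell)}}+\beta_k\|u^{(\ell)}\|^2_{\Omega^{(\ell)}}\\
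&+\alpha_k\frac{p^2}{h_k}\|j_{\ell k}(u)\|^2_{\Gamma^{(k,\ell)}}\Big).
\end{aligned}
$$
We multiply by $\theta_{k\ell}^2$ and use (4), $h_{k\ell}\le h_k$ and $\delta\ge1$ to obtain
$$
\theta_{k\ell}^2\,a^{(k)}(w_{k\ell},w_{k\ell})\lesssim\gamma\,p^{3/2}\Lambda^2\big(d^{(k)}(u)+d^{(\ell)}(u)\big).\tag{29}
$$

Now set $w^{(k)}:=\sum_{\ell\in\mathcal N_\Gamma(k)}\theta_{k\ell}w_{k\ell}$, and define $w^{(k,\ell)}$ by (26). This function is admitted in (25). Summing (28) and (29) over the patches and using (A2) and Lemma A.1, we conclude that
$$
\underline\mu^\top M_{\mathrm{sD}}\,\underline\mu\le\frac32\sum_{k=1}^Kd^{(k)}(w)
\lesssim\gamma\,p^{3/2}\Lambda^2\sum_{k=1}^Kd^{(k)}(u)
\le2\gamma\,p^{3/2}\Lambda^2\,\underline u^\top\widetilde A\,\underline u .
$$
Minimizing over all $u$ with $B\underline u=\underline\mu$ gives the upper bound in (5). ∎
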